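\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\PP{\bar{\Pi}}
\def\RP{\hat{\Pi}}
\def\Dec{\mathrm{Dec}}

\begin{document}

\title{Egalitarian Stability in Large Strategic Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Men and women with complete information each submit one preference list to a matching mechanism. They play a pure Nash equilibrium and are minimally dishonest. Bailey and Tovey showed that no stable mechanism in two broad classes can then guarantee a sincere egalitarian stable matching, a negative answer to a question of Gusfield and Irving. We show that the answer turns on whether the mechanism must be stable out of equilibrium. If it must, then with $n\ge5$ individuals on each side every mechanism has, for some profile, an equilibrium whose egalitarian cost is more than $(n-3)/4$ times the optimum. If it need not, the answer is positive in every market of $N$ individuals whose smaller side has at least $C\log N$ members, where $C$ is a large absolute constant. For these markets we give a deterministic polynomial time mechanism whose equilibrium outcomes, at every profile, are exactly the sincere egalitarian stable matchings. Each is reached with at most $C$ adjacent swaps per individual. Apart from the running time, the same holds for the optimum of any criterion based on ranks. In large balanced markets with complete sincere lists, every rule for selecting stable matchings can be achieved, and by an individually rational mechanism.
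\end{abstract}

\section{Introduction}\label{sec:intro}

A matching of men to women is \emph{stable} when nobody would rather be single and no man and woman would both rather be with each other. A preference profile may have many stable matchings. The one found by the Gale-Shapley algorithm \cite{GS62} is the best of them for every man and the worst for every woman. The classical remedy is an \emph{egalitarian} stable matching, which minimizes the sum of the ranks that individuals give their spouses and can be found in polynomial time \cite{ILG87}.

The remedy presumes that preferences are known, but no stable mechanism makes honesty a dominant strategy \cite{Roth82}. Gusfield and Irving \cite{GI89} raised the problem of obtaining an egalitarian matching from individuals who lie, and Bailey and Tovey \cite{BT21} gave it a precise form. Each individual submits a single list and is \emph{minimally dishonest}, meaning that any list closer to the truth would produce a worse spouse. Is there a mechanism for which an equilibrium always exists, and every equilibrium yields a matching that is egalitarian for the sincere preferences? They proved that there is none among stable mechanisms that are fully randomized, or that are monotonic and independent of non-spouses. Their only guarantee of a particular stable matching is one-sided: the Gale-Shapley algorithm yields the woman-optimal matching.

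We show that the obstacle is the requirement of stability at profiles that are never submitted in equilibrium. Our main results are as follows. (1) Every stable mechanism, deterministic or randomized, can miss the egalitarian optimum by a factor linear in the size of the market (Theorem \ref{thm:neg}). (2) If the smaller side of a market of $N$ individuals has at least $C\log N$ members, a polynomial time mechanism that is unstable out of equilibrium yields exactly the sincere egalitarian stable matchings (Theorem \ref{thm:main} and Corollary \ref{cor:egal}). The construction works for every selection rule that is consistent under truncation of lists, including the minimum-regret and sex-equal rules, given a way to recognize the matchings that the rule selects. (3) In large balanced markets where the sincere lists are complete, no condition on the rule is needed, and the mechanism can be made individually rational (Theorem \ref{thm:complete}).

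The mechanism puts dishonesty to work. To keep an individual from gaining by a lie, it must learn his intended spouse from the lists of the others, and honest lists do not contain this information. It therefore induces many individuals to make small, harmless changes at the bottom of their lists. Together these changes spell out an error-correcting codeword that describes the matching. Minimal dishonesty then ensures that everything else in the lists is true.

Results (2) and (3) concern what is possible and are not a practical proposal. The constant $C$ is very large, and we do not settle small markets. As in \cite{BT21}, information is complete and equilibria are pure. We rely on the latter, since some unwanted equilibria are removed by a modulo game. Out of equilibrium, the mechanism in (2) may assign a spouse who was declared unacceptable.

\subsection{Related Literature on Implementation and Honesty}

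Equilibria of stable mechanisms were studied by Roth \cite{Roth84} and by Gale and Sotomayor \cite{GS85}. Results in this line typically deliver the whole stable set or one of its two extremes, as do those of \cite{BT21} and Bailey's recent results on cutoff tanking \cite{Bailey26}. Some refinement of Nash equilibrium is needed to select among stable matchings, because no proper subrule of the stable rule is Nash implementable \cite{KS96}. Some lying is needed too. If honesty were always an equilibrium of our mechanism, it would be stable and strategy-proof, contrary to \cite{Roth82}.

A preference for honesty is known to make many rules implementable. Following Matsushima \cite{Mat08}, Dutta and Sen \cite{DS12} showed this for every rule without veto power when there are at least three agents. See \cite{KTH14} for simpler mechanisms, \cite{LY20} for a characterization, and \cite{Savva18} for strong equilibria and the man-optimal rule. These mechanisms ask individuals to report on the preferences of others, so a liar is exposed by disagreement. Here an individual has exactly as many messages as possible preferences, and nobody reports on anyone else. Any redundancy in the messages has to be created by lies.

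We borrow several tools. The division of a mechanism into three rules is due to Maskin \cite{Maskin99}, and modulo games are standard \cite{Saijo88}. Budget sets as certificates of stability appear in Segal \cite{Segal07}. Karlin, Oveis Gharan and Weber \cite{KOW18} proved that there are at most $2^{O(n)}$ stable matchings, and Palmer and P\'alv\"olgyi \cite{PP21} improved the bound by revealing a matching in random order. Lemma \ref{lem:describe} adapts the latter idea to obtain a description that can be decoded efficiently when any one list is missing.

\section{Preliminaries}\label{sec:prelim}

Let $M$ be the men and $W$ the women. Put $n=|M|$ and $N=|M|+|W|$, and assume without loss of generality that $n\le|W|$. Individuals are named $1,\dots,N$, and we write ``he'' for an individual of either sex. Logarithms are to base 2.

A \emph{list} for $i$ is a total order on the opposite sex together with $i$. The entries above $i$ are \emph{acceptable}, and the list is \emph{complete} if $i$ is last. The \emph{rank} of an entry is its position from the top, starting at 1. Its \emph{depth} is the number of entries below it. A \emph{profile} $\Pi$ has one list $\Pi_i$ for each $i$.

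In a matching $\mu$, the spouse of $i$ is $\mu(i)$, with $\mu(i)=i$ if $i$ is single. The matching is \emph{individually rational} if nobody ranks his spouse below himself. It is \emph{stable} if, in addition, no man and woman prefer each other to their spouses. Its \emph{egalitarian cost} is the sum over $i$ of the rank of $\mu(i)$ in $\Pi_i$. We use the following known facts, which hold for incomplete lists and unequal sides.

\begin{itemize}
\item[(S1)] All stable matchings of a profile match the same individuals \cite{GI89}.
\item[(S2)] If $m$ and $w$ are spouses in a stable matching $\nu$ but not in a stable matching $\mu$, then one of them prefers $\nu$ to $\mu$ \cite{GI89}.
\item[(S3)] The Gale-Shapley algorithm with men proposing gives each woman her worst stable spouse \cite{GI89}.
\item[(S4)] If $i$ alone changes his list, no stable matching of the new profile gives him a spouse whom his old list ranks above all his old stable spouses \cite{DGS87}.
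\item[(S5)] The pairs that occur in some stable matching can be found in polynomial time \cite{Gus87,GI89}.
\end{itemize}

\subsection{The Game and Minimal Dishonesty}

A \emph{mechanism} $r(\cdot)$ maps each profile to a matching, or to a lottery over matchings. It is \emph{stable} (respectively \emph{individually rational}) if its output always has that property for the submitted profile. The sincere profile $\Pi$ and the mechanism are common knowledge. Each $i$ submits a putative list $\PP_i$ and judges his spouse in $r(\PP)$ by $\Pi_i$. This is the game of \cite{BT21}, except that there every mechanism is stable.

We only need equilibria $\PP$ at which the outcome is a single matching $\mu$. Such a $\PP$ is a \emph{Nash equilibrium} if no $i$ has another list that gives him, with positive probability, a spouse he sincerely prefers to $\mu(i)$. The \emph{Kendall tau distance} $K(L,L')$ is the number of pairs that the lists $L$ and $L'$ order differently.

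\begin{definition}[Minimally Dishonest \cite{BT21}]
A Nash equilibrium $\PP$ with outcome $\mu$ is \emph{minimally dishonest} if, for each $i$, every list $L$ with $K(L,\Pi_i)<K(\PP_i,\Pi_i)$ would give $i$ a spouse worse than $\mu(i)$ with positive probability. It is \emph{locally minimally dishonest} if this holds for those $L$ obtained from $\PP_i$ by swapping two entries, not necessarily adjacent.
\end{definition}

The first condition implies the second. Call two entries of $\PP_i$ \emph{inverted} if $\Pi_i$ orders them the other way. Swapping an inverted pair strictly reduces the distance to $\Pi_i$. Also, if the depth of some entry differs by $d$ between two lists, their distance is at least $d$.

\subsection{Selection Rules}

A \emph{stable rule} $F$ assigns to each profile $\Pi$ a nonempty set $F(\Pi)$ of its stable matchings. Let $\mu$ be stable for $\Pi$. We call $\Pi'$ a \emph{$\mu$-truncation} of $\Pi$ if the acceptable part of each $\Pi'_i$ is an initial segment of that of $\Pi_i$, which contains $\mu(i)$ if $i$ is matched and is the whole of it if $i$ is single. Unacceptable entries may be in any order. The lists then agree down to $\mu(i)$, so $\mu$ is stable for $\Pi'$.

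\begin{definition}[Truncation-Consistent]
A stable rule $F$ is \emph{truncation-consistent} if $\mu\in F(\Pi)$ implies $\mu\in F(\Pi')$ for every $\mu$-truncation $\Pi'$ of $\Pi$.
\end{definition}

\begin{lemma}\label{lem:rules}
Fix any function of a matching and of the ranks that individuals give their spouses in it. The rule that selects the stable matchings minimizing this function is truncation-consistent.
\end{lemma}

\begin{proof}
Let $\mu$ be a minimizer for $\Pi$, let $\Pi'$ be a $\mu$-truncation, and let $\nu$ be stable for $\Pi'$. By (S1), $\nu$ matches the same individuals as $\mu$, so $\Pi_i$ and $\Pi'_i$ agree down to $\nu(i)$ for every $i$. Hence $\nu$ is stable for $\Pi$ and has the same ranks there. Thus $\mu$ remains a minimizer.
\end{proof}

This covers the egalitarian rule, the minimum-regret rule (smallest maximum rank) and the sex-equal rule (smallest gap between the rank sums of the two sides).

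\section{Stable matching mechanisms}\label{sec:stable}

We first remove the hypotheses on the stable mechanism from the negative result of \cite{BT21}, and show that the failure is severe.

\begin{theorem}\label{thm:neg}
Let $|M|=|W|=n\ge5$. There is a profile $\Pi$ of complete lists with the following properties.
\begin{itemize}
\item[(i)] Some stable matching has egalitarian cost $4n-4$ and maximum rank $2$.
\item[(ii)] Every stable mechanism has a minimally dishonest equilibrium for $\Pi$ whose outcome has sincere egalitarian cost $n^2-4n+12$ and maximum rank $n-2$.
\end{itemize}
\end{theorem}

The ratio of the two costs exceeds $(n-3)/4$. With complete lists the ratio between any two stable matchings is at most $n$, so the order of growth is the worst possible.

\begin{proof}
Let $k=n-2$. The men are $m_1,\dots,m_k,m',m''$ and the women are $w_1,\dots,w_k,w',w''$. We define three matchings, each containing the couples $m'w'$ and $m''w''$:
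\begin{align*}
&\mu_0(m_i)=w_i\quad(1\le i\le k);\\
&\mu_M(m_i)=w_{i+1}\quad(1\le i\le k-2), &&\mu_M(m_{k-1})=w_1, &&\mu_M(m_k)=w_k;\\
&\mu_W(w_i)=m_{i+1}\quad(2\le i\le k-1), &&\mu_W(w_k)=m_2, &&\mu_W(w_1)=m_1.
\end{align*}
The sincere lists are in Table \ref{tab:neg}. A star stands for the remaining numbered individuals of the opposite sex, and dots stand for all remaining entries, with the owner last. Exchanging the sexes, the indices $1$ and $k$, and single and double primes preserves the table and exchanges $\mu_M$ with $\mu_W$.

\begin{table}[ht]
\centering
\caption{Sincere Preferences $\Pi$ for Theorem \ref{thm:neg}, with $1<i<k$.}\label{tab:neg}
\begin{tabular}{|rl|rl|}
\hline
$m_1:$ & $w_2,w_1,w',\dots$ & $w_k:$ & $m_2,m_k,m'',\dots$\\
$m_i:$ & $\mu_M(m_i),w_i,*,\mu_W(m_i),\dots$ & $w_i:$ & $\mu_W(w_i),m_i,*,\mu_M(w_i),\dots$\\
$m_k:$ & $w_k,*,w_{k-1},\dots$ & $w_1:$ & $m_1,*,m_{k-1},\dots$\\
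$m':$ & $w',\dots$ & $w'':$ & $m'',\dots$\\
$m'':$ & $w_k,w'',\dots$ & $w':$ & $m_1,m',\dots$\\
\hline
\end{tabular}
\end{table}

In $\mu_0$, a man $m_i$ with $i<k$ prefers only $\mu_M(m_i)$ to his spouse, and she ranks him last among the numbered men. Man $m''$ prefers only $w_k$, who prefers $m_k$. The other men have their first choices. So $\mu_0$ is stable, and counting ranks gives (i). Each of $\mu_M$ and $\mu_W$ has cost $k^2+8=n^2-4n+12$ and maximum rank $k$.

Let $\PP$ be the profile in which $m_1$ swaps $w_1$ with $w'$ and everyone else is honest. We claim that if $\nu$ is stable for $\Pi$ or for $\PP$, and $\nu(m_1)=w_2$, then $\nu=\mu_M$. For $i=2,\dots,k-1$ in turn, $w_i$ is matched to $m_{i-1}$ and prefers $m_i$, so $m_i$ must have his first choice. Now $m_2$ and $m_1$ are taken, which forces the couples $m_kw_k$ and $m'w'$. Only $m''w''$ remains, and the claim holds.

On $\PP$ the Gale-Shapley algorithm returns $\mu_M$. Every woman other than $w'$ ranks $m'$ below her spouse in $\mu_M$. By (S1) and (S3), every stable matching of $\PP$ therefore contains $m'w'$. Since $w'$ ranks $m_1$ first and he lists her second, it also contains $m_1w_2$. Thus $\mu_M$ is the only stable matching of $\PP$. Every list in $\PP$ is sincere down to the spouse in $\mu_M$, so by (S4), $\PP$ is a Nash equilibrium of every stable mechanism $r(\cdot)$.

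Suppose $r(\Pi)\ne\mu_M$ with positive probability. The only list more honest than $\PP_{m_1}$ is the truth. By the claim, the truth costs $m_1$ his first choice with positive probability. So $\PP$ is minimally dishonest and yields $\mu_M$. Otherwise $r(\Pi)=\mu_M\ne\mu_W$ with certainty, and the symmetric lie by $w_k$ is a minimally dishonest equilibrium that yields $\mu_W$.
\end{proof}

\section{Mechanisms that are stable in equilibrium}\label{sec:main}

We now allow unstable outputs. The strategies and the solution concept stay the same.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If $n\ge C\log N$ and $F$ is a truncation-consistent stable rule, then there is a deterministic mechanism $r(\cdot)$ such that, for every sincere profile $\Pi$:
\begin{itemize}
\item[(i)] every (locally) minimally dishonest equilibrium yields a matching in $F(\Pi)$;
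\item[(ii)] every $\mu\in F(\Pi)$ is the outcome of a minimally dishonest equilibrium $\PP$ in which each $\PP_i$ agrees with $\Pi_i$ down to $\mu(i)$ and $K(\PP_i,\Pi_i)\le C$.
\end{itemize}
The mechanism runs in polynomial time, apart from one test of whether $F$ selects a given matching at a given profile.
\end{theorem}

The least egalitarian cost of a stable matching can be computed in polynomial time \cite{ILG87,GI89}. Lemma \ref{lem:rules} therefore gives the following.

\begin{corollary}\label{cor:egal}
If $n\ge C\log N$, there is a deterministic polynomial time mechanism whose (locally) minimally dishonest equilibrium outcomes, at every profile, are exactly the sincere egalitarian stable matchings.
\end{corollary}

The proof of Theorem \ref{thm:main} has four parts. We show that a stable matching has a description of $O(n)$ bits, and then that bounded lies can carry that many bits. We next define the mechanism. Finally we determine its equilibria.

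\subsection{Short descriptions of stable matchings}

Writing out a matching can take $n\log n$ bits or more, which is too much for bounded lies. Stability allows a shorter description. Let $\Pi_{-j}$ denote the lists of everyone but $j$.

\begin{lemma}\label{lem:describe}
There is a polynomial time algorithm $\Dec$, which reads only the acceptable parts of lists and returns a matching or fails, with the following property. For every profile $\Pi$ and stable matching $\mu$ there is a string $\alpha$ of $O(n+\log N)$ bits such that $\Dec(j,\Pi_{-j},\alpha)=\mu$ for every individual $j$.
\end{lemma}

\begin{proof}
Let $\mu$ have $k\le n$ couples. For matched $i$, an \emph{admirer} of $i$ is a matched individual $x$ who prefers $i$ to $\mu(x)$. By stability, $i$ ranks all his admirers below $\mu(i)$.

Give each couple independently a \emph{level} $t\ge1$ with probability $2^{-t}$. Let $m$ be a man of level $t$. Call a matched woman $w$ a \emph{rival} for $m$ if one of $m,w$, say $x$, is an admirer of the other, say $i$, and at most one admirer whom $i$ ranks above $x$ has level greater than $t$. Let $R(m)$ be the set of rivals for $m$.

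\emph{There are few rivals.} Suppose $i$ ranks exactly $s$ admirers above $x$. They belong to distinct couples, none of which is the couple of $m$. Given that $m$ has level $t$, each has a greater level independently with probability $2^{-t}$. Moreover
\[
\sum_{s\ge0}\Pr\left[\mathrm{Bin}(s,2^{-t})\le1\right]=2^{t+1},
\]
since the sum is the expected waiting time for a second success. Summing over the $2k$ choices of $i$ gives
\[
\sum_m \mathbb{E}\big[\,|R(m)| \;\big|\; m\text{ has level }t\,\big]\le k\,2^{t+2}.
\]
By Jensen's inequality, $\mathbb{E}\sum_m\log(1+|R(m)|)\le k\sum_{t\ge1}2^{-t}(t+3)=5k$.

\emph{The string.} Identify the women with distinct elements of the field of order $2^{\lceil\log N\rceil}$, and choose a nonzero element $\gamma$ uniformly at random. The \emph{hash} of $w$ is $\gamma w$, written in bits. Two distinct women have distinct hashes, which agree in the first $l$ bits with probability at most $2^{-l}$. For each matched $m$, take the shortest prefix of the hash of $\mu(m)$ that no rival shares. Given the levels, its expected length is at most
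\[
\sum_{l\ge0}\min\{1,|R(m)|2^{-l}\}\le\log(1+|R(m)|)+3.
\]
The expected level is 2. Hence, for some choice of levels and $\gamma$, the levels and prefix lengths of the men sum to at most $10k$. Record $\gamma$, the prefixes, and the level of each man in unary, with level 0 for a single man. This takes $O(n+\log N)$ bits.

\emph{Decoding.} The algorithm tries each guess $g$ for the spouse of $j$, including $g=j$. It assigns $g$ to $j$ and sets them aside. It then treats the positive levels in decreasing order. At level $t$, let $T$ be the set of individuals assigned at earlier levels, not counting $j$ and $g$. The \emph{residual market} consists of everyone outside $T\cup\{j,g\}$. In it, $i$ keeps an acceptable partner only if he prefers her to every member of $T$ who prefers $i$ to her assigned spouse. Using (S5), assign to each remaining man of level $t$ the stable spouse in the residual market whose hash begins with his prefix. Abandon the guess if there is not exactly one such woman, or if two men receive the same woman.

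Suppose $g=\mu(j)$ and the earlier levels were decoded correctly. Each remaining matched $i$ keeps $\mu(i)$, so $\mu$ restricts to a stable matching of the residual market. Let $w\ne\mu(m)$ be another stable spouse there of a man $m$ of level $t$. By (S1) and (S2), $w$ is matched in $\mu$ and one of $m,w$, say $x$, is an admirer of the other, $i$. Since $i$ kept $x$, no admirer whom he ranks above $x$ is in $T$. At most one of his admirers is in $\{j,g\}$. Thus $w\in R(m)$, and the prefix excludes her. By induction, the correct guess produces $\mu$.

It remains to exclude wrong guesses. All pairs $(j,g)$ together produce at most $N^2$ matchings. Encode matchings as distinct nonnegative integers below $2^{N^2}$. The product of the nonzero differences between these matchings and $\mu$ has fewer than $N^4$ prime factors, so one of the first $N^4$ primes divides none of the differences. Append this prime and the residue of $\mu$, using $O(\log N)$ bits. The algorithm returns the first matching it produces that has this residue, and fails if there is none.
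\end{proof}

\subsection{Carrying information with bounded lies}

Let $Q$ be a large power of 2, to be fixed below, and let $D=4Q^2$. Pair the $n$ men with $n$ of the women once and for all, and call these pairs \emph{cells}. Cells are unrelated to preferences. Stability guarantees that in nearly every cell someone has room to lie below his spouse.

\begin{lemma}\label{lem:room}
If $\mu$ is stable for $\Pi$, then all but at most $2D$ cells contain an individual $i$ for whom $\mu(i)$ has depth at least $D$ in $\Pi_i$.
\end{lemma}

\begin{proof}
Suppose $s$ cells contain no such individual. For each of the $s^2$ pairs of a man and a woman from these cells, one of the two ranks the other weakly below his spouse. Each of the $2s$ individuals accounts for at most $D$ pairs. So $s^2\le2sD$.
\end{proof}

Let $L$ be a list for $i$, and let $L^\circ$ be $L$ with $i$ deleted. We read the following from $L$.
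\begin{itemize}
\item The depth of $i$ is $u=3Qa+e$, where $0\le e<3Q$.
\item $z$ has the smallest name among the last $Q$ entries of $L^\circ$, and $b$ is its depth in $L^\circ$.
\item $v$ is the entry of depth $e-1$ in $L^\circ$, with $v=i$ if $e=0$.
\item $\pi$ is the parity of $u+b+\mathrm{inv}(L)$, where $\mathrm{inv}(L)$ counts the pairs listed in decreasing order of name.
\end{itemize}
The \emph{digit} of $L$ is $a+b \bmod Q$. The \emph{value} of a cell is the sum of its two digits modulo $Q$.

Each individual will have one of three roles: \emph{truncator}, \emph{shifter} or \emph{bystander}. Truncators and shifters are \emph{carriers}. The \emph{stamp} of a list is $(\pi,a,b,e,y)$, where $y=v$ for a truncator and $y=z$ otherwise. Any swap of two entries changes the parity of $\mathrm{inv}(L)$, and so changes the stamp. The \emph{seal} is the stamp with $a$ replaced by 0 for a truncator, with $b$ replaced by 0 for a shifter, and unchanged for a bystander.

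Carriers can choose their digits without changing their seals. A truncator with $u<3Q$ moves himself up to depth $3Qa+e$ for any $0\le a<Q$. A shifter with $u\ge3Q$ moves $z$ to any depth below $Q$, which only reorders unacceptable entries. In both cases $\pi$ is unchanged.

We call any tuple with $\pi\in\{0,1\}$, $0\le a<N$, $0\le b<Q$, $0\le e<3Q$ and $1\le y\le N$ a stamp. When $N\ge6Q^2$, stamps and seals can be encoded as distinct integers in $[0,N^3)$. Fix a prime $P$ with $N^3<P\le2N^3$.

A \emph{label} $\lambda$ consists of three things:
\begin{itemize}
\item a string $\alpha$ within the length bound of Lemma \ref{lem:describe};
\item an assignment of roles in which every carrier is in a cell, no cell has two carriers, and at most $2D$ cells have none;
\item three residues $S_0,S_1,S_2$ modulo $P$.
\end{itemize}
When $\log N\le n$, a label can be written in $cn$ bits for an absolute constant $c$ that does not depend on $Q$. Fix $Q$ with $\log Q\ge2c$.

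Let $h=\lceil\log n\rceil$, and regard each block of $h$ cell values as an element of the field of order $Q^h$. A Reed-Solomon code of length $\lfloor n/h\rfloor$ with $4D+2$ check symbols corrects $2D+1$ errors in polynomial time \cite{MS77}. For large $n$ it carries at least $(n/2)\log Q\ge cn$ bits. Padding with zeros, we obtain a word $E(\lambda)\in\mathbb{Z}_Q^n$ for each label. We say that a profile \emph{has label} $\lambda$ if the decoder, applied to its cell values, returns $\lambda$. This is so whenever the values differ from $E(\lambda)$ in at most $2D+1$ cells.

We now choose $C\ge6Q^2$ so large that $n\ge C\log N$ implies the above bound on the code, and also $(n-3Q-2)!\ge N^2$.

\begin{definition}[Conforming]
A vector of stamps, one for each individual, \emph{conforms} to $\lambda$ if
\begin{itemize}
\item[(C1)] its seals $s_i$ satisfy $\sum_i i^t s_i\equiv S_t\pmod P$ for $t=0,1,2$;
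\item[(C2)] every truncator has $a<Q$, and every shifter has $a\ge1$ and $y$ of the opposite sex;
\item[(C3)] every cell with a carrier has the value given by $E(\lambda)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:distance}
Two distinct vectors that conform to $\lambda$ differ at four or more individuals.
\end{lemma}

\begin{proof}
Any three of the vectors $(1,i,i^2)$ are linearly independent modulo $P$. So if the two vectors differ at three or fewer individuals, (C1) shows that their seals are equal. Then the bystanders have equal stamps. The one remaining coordinate of a carrier lies in $\{0,\dots,Q-1\}$ and is determined by (C3).
\end{proof}

\subsection{The mechanism}

Three more notions are needed to state the rules.

\emph{Budget sets.} Suppose $\PP$ has label $\lambda$. The \emph{restored profile} $\RP$ is obtained by moving each truncator down to depth $e$ in his own list. Put $\mu^j=\Dec(j,\RP_{-j},\alpha)$. We declare $\mu^j$ undefined if the algorithm fails, or if some $i\ne j$ ranks $\mu^j(i)$ below himself in $\PP_i$. The \emph{budget set} $B_j$ consists of $j$ and every $x$ of the opposite sex who ranks $j$ weakly above $\mu^j(x)$ in $\PP_x$. If $\mu^j$ is undefined, $B_j$ consists of all entries of $j$'s list. Both $\mu^j$ and $B_j$ depend only on $\lambda$ and $\PP_{-j}$.

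\emph{Default.} Suppose a conforming vector prescribes the stamp $(\pi,a,b,e,y)$ for a carrier $j$.
\begin{itemize}
\item If $j$ is a truncator, his \emph{marker} is $j$ and his \emph{target} is $p=3Qa+e$. His list is \emph{in default} if $j$ has depth less than $p$ and the entry of depth $p$ is not $y$.
\item If $j$ is a shifter, his \emph{marker} is $y$ and his \emph{target} is $p=b$. His list is \emph{in default} if the depth of $y$ is less than $2Q$ and is not $p$.
\end{itemize}
By (C2), $p<3Q^2$, and a list with the prescribed stamp has its marker at depth $p$. A bystander is never in default. The exception involving $y$ for truncators has a purpose. It offers a smaller lie to anyone who sincerely accepts more partners than his restored list shows.

\emph{Bids and wishes.} The \emph{middle} of $L$ consists of the entries of $L^\circ$ other than the first two and the last $3Q$. The relative order of their names is one of at least $N^2$ permutations. We use its lexicographic index to encode a \emph{bid} in $\mathbb{Z}_N$ and a \emph{wish}, which is the owner or a member of the opposite sex, in such a way that every pair occurs.

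\medskip
\noindent\hrulefill

\centerline{\bf The Mechanism $r(\cdot)$}
\smallskip
\noindent Decode the label $\lambda$ of the submitted profile $\PP$, if it has one, and compute the stamps.
\begin{description}
\item[Rule 1.] \emph{The stamps conform to $\lambda$.} Suppose all $\mu^j$ are defined and equal to one matching $\mu$, that $\mu\in F(\RP)$, and that every truncator $i$ lists $\mu(i)$ at least two places above himself in $\PP_i$. Then \emph{accept} and output $\mu$. Otherwise \emph{reject} and leave everyone single.
\item[Rule 2.] \emph{The stamps differ from a conforming vector at exactly one individual $j$, the deviator.} If $j$ is in default, assign him his marker. Otherwise assign him the first member of $B_j$ in $\PP_j$. Everyone else is single.
\item[Rule 3.] \emph{All other cases, including profiles with no label.} The individual whose name is congruent to the sum of the bids modulo $N$ is assigned his wish. Everyone else is single.
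\end{description}
\noindent\hrulefill
\medskip

By Lemma \ref{lem:distance}, Rules 1 and 2 do not overlap, and the conforming vector in Rule 2 is unique. Under either rule we call the stamps of the conforming vector \emph{prescribed}. That vector can be found by trying at most $N^3$ stamps for each individual. So the mechanism runs in polynomial time, apart from the test $\mu\in F(\RP)$.

\begin{lemma}\label{lem:options}
\begin{itemize}
\item[(a)] Suppose $\PP$ falls under Rule 1, or under Rule 2 with deviator $j$. If $j$ changes his list, then the label, $\mu^j$, $B_j$ and the prescribed stamps are unchanged. Rule 1 applies if the new list has the prescribed stamp, and otherwise Rule 2 applies with deviator $j$. Moreover, $j$ can obtain any member of $B_j$.
\item[(b)] Under Rule 3 every individual, and under Rule 2 everyone but the deviator, can obtain any entry of his list. He can do so without changing his own depth.
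\end{itemize}
\end{lemma}

\begin{proof}
(a) The cell values of a conforming vector differ from $E(\lambda)$ in at most $2D$ cells, and $j$ affects at most one cell. So the label is unchanged, and all but the last assertion follow. To obtain $x\in B_j$, let $j$ list $x$ first and his marker, if any, first or second. By swapping the third and fourth entries if necessary, he avoids the prescribed stamp. His marker has depth at least $n-1\ge3Q^2$, so he is not in default, and Rule 2 assigns him $x$.

(b) By permuting the middle of his list, an individual can choose any bid and wish. This leaves his digit, and hence the label, unchanged, and affects no coordinate of his stamp except $\pi$. He can then set $\pi$ freely by swapping the first two entries of $L^\circ$. Under Rule 3 he keeps his stamp, so Rule 3 still applies. Under Rule 2 he changes it. The stamps then differ from one conforming vector at two individuals, and by Lemma \ref{lem:distance} from every other at two or more. Again Rule 3 applies. In both cases he chooses the bid that wins.
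\end{proof}

\subsection{Equilibria of the mechanism}

The next lemma shows that under Rule 1 nobody lies except by moving his marker near the bottom of his list.

\begin{lemma}\label{lem:honest}
Let $\PP$ be a locally minimally dishonest equilibrium for $\Pi$ that falls under Rule 1.
\begin{itemize}
\item[(a)] If $j$ is a bystander, or a truncator who is left single, then $\PP_j=\Pi_j$.
\item[(b)] If $j$ is a shifter, then $\PP_j$ and $\Pi_j$ differ only in the position of the marker, which has depth less than $2Q$ in both. In particular, their acceptable parts are equal.
\item[(c)] If $j$ is a matched truncator, then $\PP_j$ and $\Pi_j$ differ only in the position of $j$, whose sincere depth $u^*$ satisfies $e\le u^*\le p$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $o$ be the spouse of $j$ in $r(\PP)$. Whether the mechanism accepts or rejects, $o\in B_j$ and $o$ is weakly above $j$ in $\PP_j$. By Lemma \ref{lem:options}(a) and the Nash condition, $o$ is the sincerely best member of $B_j$.

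Any swap in $\PP_j$ changes the stamp and so makes $j$ the deviator. Call the swap \emph{safe} if it does not put him in default. Local minimal dishonesty implies:
\begin{equation}\label{eq:star}
\text{no safe swap of an inverted pair leaves $o$ as the first member of $B_j$.}
\end{equation}

First, $o$ is the first member of $B_j$ in $\PP_j$. If the first were $x\ne o$, then $x$ and $o$ would be inverted. Both are weakly above $j$, so swapping them does not move a shifter's marker and does not lower a truncator's. The swap is safe, contradicting \eqref{eq:star}.

Next, swapping an adjacent inverted pair leaves $o$ as the first member of $B_j$. Indeed, $o$ can only be overtaken by a sincerely better entry, and no such entry is in $B_j$. For a bystander every swap is safe. For a truncator with $o=j$, default also gives him $o$. In these two cases $\PP_j$ has no adjacent inverted pair, which proves (a).

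In the remaining cases $o$ is at least two places above the marker. For a matched truncator this is a condition of acceptance. For a shifter, $o$ has depth at least $3Q$ and the marker has depth less than $Q$. Delete the marker from $\PP_j$, and suppose two consecutive entries of the result are inverted. Swapping them in $\PP_j$ is safe, since the marker does not move. Either they are adjacent in $\PP_j$, or they flank the marker and so both lie below $o$. Both cases contradict \eqref{eq:star}. Hence $\PP_j$ and $\Pi_j$ differ only in the position of the marker.

For a shifter, let $x$ be the entry of depth $2Q$ in $\PP_j$. Swapping $x$ with the marker is safe and takes place below $o$. By \eqref{eq:star}, the marker is sincerely below $x$. This proves (b).

For a matched truncator, suppose $u^*>p$. Then $j$ and the entry just above him are inverted, and swapping them is safe. Suppose instead that $u^*<e$. Then the entry $y=v$ of his stamp is sincerely above $j$, but is below $j$ in $\PP_j$. Swapping the two puts $y$ at depth $p$, so it is safe. Both swaps take place below $o$ and contradict \eqref{eq:star}. This proves (c).
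\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $\PP$ be a locally minimally dishonest equilibrium for $\Pi$. If the mechanism accepts and outputs $\mu$, then $\mu\in F(\RP)$. By Lemma \ref{lem:honest}, $\Pi$ is a $\mu$-truncation of $\RP$. Hence $\mu\in F(\Pi)$. In the three remaining cases we show that the outcome is the only stable matching of $\Pi$, and so belongs to $F(\Pi)$.

Suppose Rule 1 rejects. Everyone is single, so by Lemma \ref{lem:honest} the acceptable part of every list is sincere. Suppose some woman $w$ belongs to a mutually acceptable pair, and let $m$ be her favorite among the men with whom she forms one. If $\mu^m$ is defined, then $\mu^m(w)$ is $w$, or $m$, or another man with whom she is mutually acceptable. So $w\in B_m$, and this also holds if $\mu^m$ is undefined. By Lemma \ref{lem:options}(a), $m$ can obtain $w$, contradicting the Nash condition. Thus there is no mutually acceptable pair, and only the empty matching is stable.

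Suppose Rule 2 applies with deviator $j$. By Lemma \ref{lem:options}, everyone else receives his sincere first choice, and $j$ does no worse than being single. If $j$ is single, then nobody else finds anyone acceptable. If $j$ is matched to $x$, then $j$ and $x$ are mutually acceptable and nobody else finds anyone acceptable. In both cases the outcome is the only stable matching.

Suppose Rule 3 applies. By Lemma \ref{lem:options}(b), everyone receives his sincere first choice, and again the outcome is the only stable matching.

(ii) Let $\mu\in F(\Pi)$, and take $\alpha$ from Lemma \ref{lem:describe}. In each cell where it is possible, choose as carrier one individual $i$ for whom $\mu(i)$ has depth at least $D$. Make him a shifter if his own sincere depth is at least $3Q$, and a truncator otherwise. By Lemma \ref{lem:room}, at most $2D$ cells have no carrier. Let $S_0,S_1,S_2$ be the sums in (C1) for the seals of the sincere lists. This defines a label $\lambda$.

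Let the bystanders be honest. Let each carrier move his marker, keeping his seal, so that his cell has the value given by $E(\lambda)$. Call the result $\PP$. It has label $\lambda$ and its stamps conform. Each $\PP_i$ agrees with $\Pi_i$ down to $\mu(i)$, and $K(\PP_i,\Pi_i)<3Q^2\le C$.

The profiles $\RP$ and $\Pi$ have the same acceptable parts. Hence $\mu^j=\mu$ for every $j$, and $\mu\in F(\RP)$ by truncation-consistency. The spouse of a truncator has depth at least $4Q^2\ge p+2$. So the mechanism accepts and outputs $\mu$. Note that every carrier strictly prefers his spouse to his marker, since a truncator is matched and a shifter's marker is unacceptable.

By Lemma \ref{lem:options}(a), a deviation by $j$ gives him $\mu^j(j)=\mu(j)$, or himself, or his marker, or a member of $B_j$. Every $x\ne j$ in $B_j$ sincerely ranks $j$ weakly above $\mu(x)$. Since $\mu$ is stable, $j$ prefers none of these outcomes to $\mu(j)$. Thus $\PP$ is a Nash equilibrium.

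It remains to check that each carrier $j$ is minimally dishonest. He has moved his marker by $d=K(\PP_j,\Pi_j)$ places. If $K(L,\Pi_j)<d$, then every entry of $L$ is fewer than $d$ places from its sincere position. So the marker is not at depth $p$, and submitting $L$ makes $j$ the deviator. For a truncator, $d=p-e$ and both $j$ and $y$ have sincere depth at most $e$, so both have depth less than $p$ in $L$. For a shifter, $d$ and the sincere depth of the marker are both less than $Q$, so its depth in $L$ is less than $2Q$. In both cases $L$ is in default. Then $j$ receives his marker, which is worse than $\mu(j)$.
\end{proof}

The proof shows a little more. If the sincere stable matchings have at least two couples, then every locally minimally dishonest equilibrium is accepted under Rule 1, since no other case produces two couples. By Lemma \ref{lem:honest}, every such equilibrium then obeys the bounds on lying in (ii). Moreover $\PP$ is a $\mu$-truncation of $\RP$, so its outcome $\mu$ belongs to $F(\PP)$ as well as to $F(\Pi)$.

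\section{Extensions}\label{sec:ext}

In the classical model the two sides have equal size and all sincere lists are complete. Theorem \ref{thm:neg} shows that stable mechanisms fail already there. In this model we can drop truncation-consistency, and so cover rules such as the median stable matching \cite{TS98}. We can also avoid ever assigning a spouse who was declared unacceptable. Individuals remain free to submit incomplete lists, and here we use minimal dishonesty rather than its local version.

\begin{theorem}\label{thm:complete}
Let $|M|=|W|=n\ge C\log(2n)$, and let $F$ assign to each profile of complete lists any nonempty set of its stable matchings. There is a deterministic, individually rational mechanism whose minimally dishonest equilibrium outcomes, at every sincere profile $\Pi$ of complete lists, are exactly $F(\Pi)$.
\end{theorem}

\begin{proof}
Extend $F$ to all other profiles by selecting every stable matching. A $\mu$-truncation of a profile either equals that profile or has an incomplete list, so the extension is truncation-consistent. Let $r(\cdot)$ be the mechanism of Section \ref{sec:main}. Obtain $r'(\cdot)$ by dissolving every couple in which one member lists the other as unacceptable. Then $r'(\cdot)$ is individually rational. Fix a sincere profile $\Pi$ of complete lists.

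Consider the equilibrium constructed for $\mu\in F(\Pi)$. Its outcome under $r'(\cdot)$ is still $\mu$, which matches everyone. A deviation gives the same spouse as under $r(\cdot)$ or leaves the deviating individual single, which is his worst outcome. So the profile is a minimally dishonest equilibrium of $r'(\cdot)$.

Conversely, let $\PP$ be a minimally dishonest equilibrium of $r'(\cdot)$. Suppose it is accepted. Then every $x\ne j$ in $B_j$ lists $j$ as acceptable, and the first member of $B_j$ in any list for $j$ is weakly above $j$. So a deviator who is not in default receives the same spouse under both mechanisms. For accepted profiles, the proof of Lemma \ref{lem:honest} uses only such deviations. It follows as before that the outcome is in $F(\Pi)$.

Suppose $\PP$ is not accepted. Then at most one couple is formed. Every single individual has his worst outcome, so minimal dishonesty forces him to be honest. Under Rule 2 or 3, take a single woman and a single man who is not the deviator. By Lemma \ref{lem:options}(b), he can obtain her while keeping his list complete, and this couple is not dissolved. If Rule 1 rejects, then everyone is honest. Take any woman $w$ and her first choice $m$. Then $w\in B_m$, and by Lemma \ref{lem:options}(a) he obtains her with a list that ranks her first. Both cases contradict the Nash condition.
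\end{proof}

\begin{thebibliography}{99}

\bibitem{Bailey26} J. P. Bailey, \emph{Strategic tanking in stable matching markets}, arXiv:2610.42105 (2026).

\bibitem{BT21} J. P. Bailey and C. A. Tovey, \emph{Conditions for stability in strategic matching}, arXiv:2108.04381 (2021).

\bibitem{DGS87} G. Demange, D. Gale, and M. Sotomayor, \emph{A further note on the stable matching problem}, Discrete Appl. Math. \textbf{16} (1987).

\bibitem{DS12} B. Dutta and A. Sen, \emph{Nash implementation with partially honest individuals}, Games Econom. Behav. \textbf{74} (2012).

\bibitem{GS62} D. Gale and L. S. Shapley, \emph{College admissions and the stability of marriage}, Amer. Math. Monthly \textbf{69} (1962).

\bibitem{GS85} D. Gale and M. Sotomayor, \emph{Ms. Machiavelli and the stable matching problem}, Amer. Math. Monthly \textbf{92} (1985).

\bibitem{Gus87} D. Gusfield, \emph{Three fast algorithms for four problems in stable marriage}, SIAM J. Comput. \textbf{16} (1987).

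\bibitem{GI89} D. Gusfield and R. W. Irving, \emph{The Stable Marriage Problem: Structure and Algorithms}, MIT Press, 1989.

\bibitem{ILG87} R. W. Irving, P. Leather, and D. Gusfield, \emph{An efficient algorithm for the ``optimal'' stable marriage}, J. ACM \textbf{34} (1987).

\bibitem{KS96} T. Kara and T. S\"onmez, \emph{Nash implementation of matching rules}, J. Econom. Theory \textbf{68} (1996).

\bibitem{KOW18} A. R. Karlin, S. Oveis Gharan, and R. Weber, \emph{A simply exponential upper bound on the maximum number of stable matchings}, STOC, 2018.

\bibitem{KTH14} N. Kartik, O. Tercieux, and R. Holden, \emph{Simple mechanisms and preferences for honesty}, Games Econom. Behav. \textbf{83} (2014).

\bibitem{LY20} M. Lombardi and N. Yoshihara, \emph{Partially-honest Nash implementation: a full characterization}, Econom. Theory \textbf{70} (2020).

\bibitem{MS77} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}, North-Holland, 1977.

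\bibitem{Maskin99} E. Maskin, \emph{Nash equilibrium and welfare optimality}, Rev. Econom. Stud. \textbf{66} (1999).

\bibitem{Mat08} H. Matsushima, \emph{Role of honesty in full implementation}, J. Econom. Theory \textbf{139} (2008).

\bibitem{PP21} C. Palmer and D. P\'alv\"olgyi, \emph{At most $3.55^n$ stable matchings}, arXiv:2011.00915 (2020).

\bibitem{Roth82} A. E. Roth, \emph{The economics of matching: stability and incentives}, Math. Oper. Res. \textbf{7} (1982).

\bibitem{Roth84} A. E. Roth, \emph{Misrepresentation and stability in the marriage problem}, J. Econom. Theory \textbf{34} (1984).

\bibitem{Saijo88} T. Saijo, \emph{Strategy space reduction in Maskin's theorem: sufficient conditions for Nash implementation}, Econometrica \textbf{56} (1988).

\bibitem{Savva18} F. Savva, \emph{Strong implementation with partially honest individuals}, J. Math. Econom. \textbf{78} (2018).

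\bibitem{Segal07} I. Segal, \emph{The communication requirements of social choice rules and supporting budget sets}, J. Econom. Theory \textbf{136} (2007).

\bibitem{TS98} C.-P. Teo and J. Sethuraman, \emph{The geometry of fractional stable matchings and its applications}, Math. Oper. Res. \textbf{23} (1998).

\end{thebibliography}

\end{document}
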